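# Sharp Bounds for Exploration Guided by the Gain Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a range sensor explores an unknown environment, choosing each vantage point among the points it has already seen. A gain function tells it how much new volume each candidate would reveal. Ly and Tsai proved that the greedy choice comes within relative error $\varepsilon$ of the best $k$ vantage points in about $(k/\rho)\ln(1/\varepsilon)$ steps, where the exploration ratio $\rho$ can be arbitrarily small. We show that random probes reduce the expected number of steps to $O(k/\rho+k\ln(1/\varepsilon))$ in every dimension, and to $O(k+k\ln(1/(\rho\varepsilon)))$ when $k$ points can cover the environment. The bound holds for approximate gains, and for such gains it is optimal up to a constant factor. For planar polygonal environments with exact gains, we remove both $\rho$ and $\varepsilon$: if $k\ge2$ points can explore the environment, a deterministic strategy sees all of it from at most $5k-8$ points.

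## 1 Introduction

We study how many range measurements an agent needs in order to see an environment for which it has no map. Let the free space $F\subset\mathbb R^d$ be bounded, open and connected. A measurement at $x\in F$ returns the visibility set
$$V_x=\{y:[x,y]\subset F\}.$$
The relation $y\in V_x$ is symmetric and is preserved by small perturbations of $x$ and $y$. For a set $A$ of vantage points, write $V(A)=\bigcup_{x\in A}V_x$ and $f(A)=|V(A)|$.

The agent starts at a given point $x_1$. After measuring at $O_n=\{x_1,\dots,x_n\}$, it has seen $\Omega_n=V(O_n)$. The sequence is *admissible* if $x_{n+1}\in\Omega_n$ for all $n$. The exploration problem asks for a short admissible sequence with $\Omega_n=F$.

As in Ly and Tsai [8], the agent may use its measurements and the *gain function*
$$g(x;\Omega_n)=|V_x\setminus\Omega_n|,\qquad x\in\Omega_n.$$
It has no other information about $F$. In practice $g$ is estimated, and we call an estimate $\tilde g$ *$\alpha$-accurate* if $\alpha g\le\tilde g\le g$ on $\Omega_n$.

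Let $O_k^*$ be an admissible sequence of $k\ge2$ points that starts at $x_1$ and maximizes $f$. For $0<\varepsilon<1$, we measure a strategy by
$$n_\varepsilon=\min\{n:f(O_n)\ge f(O_k^*)-\varepsilon\delta\},\qquad \delta=f(O_k^*)-f(\{x_1\}).$$

### 1.1 Related works

When $F$ is known and admissibility is dropped, the analysis of Nemhauser, Wolsey and Fisher [9] shows that about $k\ln(1/\varepsilon)$ greedy steps suffice. For exploration, Ly and Tsai introduced the *exploration ratio*
$$\rho=\inf_{A\ni x_1}\frac{\sup_{x\in V(A)}|V_x\setminus V(A)|}{\sup_{x\in F}|V_x\setminus V(A)|},$$
where sets with zero denominator are omitted. Their main theorem [8, Theorem 2.4] says that the greedy algorithm satisfies
$$f(O_k^*)-f(O_n)\le e^{-(n-1)\rho/(k-1)}\,\delta,\qquad\text{so}\qquad n_\varepsilon\le1+\Big\lceil\frac{k-1}{\rho}\ln\frac1\varepsilon\Big\rceil.\tag{1}$$
They also show that one narrow opening can make $\rho$ arbitrarily small. We know of no later improvement of (1).

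Without gain information, Ghosh et al. [5] explore a polygon with $r$ reflex vertices from $r+1$ points. Fekete and Schmidt [3] charge for both scans and travel. For simple rectilinear polygons they obtain a competitive ratio logarithmic in the aspect ratio.

The closest discrete problem is to grow a connected dominating set in a graph of maximum degree $\Delta$. Guha and Khuller [6] obtain the ratio $O(\ln\Delta)$ by looking two steps ahead. Borgs et al. [1] obtain it by following each greedy step with a random neighbor. Khuller and Yang [7] reach $(1+o(1))\ln\Delta$ by taking the random step only occasionally. Singla et al. [10] treat submodular objectives, with an additive cost that depends on a connected dominating set of the whole graph. These guarantees involve $\Delta$, which diverges as a discretization of $F$ is refined.

Section 2 uses the probing rule of [1, 7] and their way of charging probes to optimal points. What is new there is a bound in terms of $\rho$ that holds for every budget $k$, whether or not $O_k^*$ covers $F$. Section 3 gives a constant competitive ratio for polygons with any number of holes. Its main step is to show that the gain function determines the visibility set of every point seen so far. That step starts from the known description of visible area as a sum of triangle areas [2, 4]. Section 4 proves that the bound of Section 2 is optimal for approximate gains.

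## 2 Greedy algorithm with probes

Fix $\alpha,p\in(0,1]$. The algorithm works in rounds. A round that begins with seen set $W$ has two parts.

1. **Greedy step.** Measure at a point $x\in W$ with $g(x;W)\ge\alpha\sup_{y\in W}g(y;W)$.
2. **Probe.** With probability $p$, also measure at a uniformly random point of $V_x\setminus W$.

The probe is admissible and needs only the measurement at $x$. Maximizing an $\alpha$-accurate estimate implements the greedy step. If the maximum is not attained, decrease $\alpha$ slightly.

### 2.1 A bound for the general environment

Assume $\rho>0$ and $\delta>0$. One more parameter records how much the optimal sequence leaves unseen.

**Definition 2.1** (Uncovered share). Let $\eta=|F|-f(O_k^*)$. The *uncovered share* is
$$\theta=\frac{\eta}{\eta+\varepsilon\delta}\in[0,1).$$

Put $m=k-1$ and $O_k^*=\{x_1,s_1,\dots,s_m\}$. Partition $F\setminus V_{x_1}$ into
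$$C_0=F\setminus V(O_k^*),\qquad C_i=V_{s_i}\setminus V(\{x_1,s_1,\dots,s_{i-1}\})\quad(1\le i\le m).$$
Then $|C_0|=\eta$ and $\sum_{i\ge1}|C_i|=\delta$. Let $W_t$ be the seen set at the start of round $t$, and let $g_t$ be the gain of its greedy step. Define
$$r_{i,t}=|C_i\setminus W_t|,\qquad R_t=\sum_{i=1}^m r_{i,t},\qquad o_t=|C_0\cap W_t|.$$
The deficit $f(O_k^*)-|W_t|$ equals $R_t-o_t$. Let $T$ be the last round that starts with deficit greater than $\varepsilon\delta$. For $t\le T$, the definition of $\rho$ gives
$$R_t>\varepsilon\delta+o_t,\qquad g_t\ge\frac{\alpha\rho R_t}{m}>\alpha\tau,\qquad\text{where }\tau=\frac{\rho\varepsilon\delta}{m}.\tag{2}$$
In particular, $T\le\lceil\frac{m}{\alpha\rho}\ln\frac1\varepsilon\rceil$ always holds. This is the guarantee (1), counted in rounds.

Split the region newly seen by the greedy step of round $t$ into three parts:

- a fraction $a_t$ lies in sets $C_i$ with $i\ge1$ and $s_i\in W_t$;
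- a fraction $b_t$ lies in sets $C_i$ with $i\ge1$ and $s_i\notin W_t$;
- a fraction $c_t$ lies in $C_0$.

Then $T=\sum_{t\le T}(a_t+b_t+c_t)$, and we bound the three sums separately.

**Lemma 2.1.** $\displaystyle\sum_{t\le T}a_t\le\frac m\alpha\Big(1+\ln\frac1{\rho\varepsilon}\Big)$.

*Proof.* Let $\psi(r)=\int_0^r du/\max(u,\tau)$. Then
$$\sum_{t\le T}a_t\le\frac1\alpha\sum_{i=1}^m\sum_{t\le T}\frac{r_{i,t}-r_{i,t+1}}{\max(r_{i,t},\tau)}\le\frac1\alpha\sum_{i=1}^m\psi(|C_i|)\le\frac m\alpha\,\psi\Big(\frac\delta m\Big).$$
The first inequality uses (2) and the fact that $g_t\ge\alpha r_{i,t}$ whenever $s_i\in W_t$. The second compares a lower Riemann sum with its integral. The third is concavity of $\psi$. Finally, $\psi(\delta/m)=1+\ln\frac1{\rho\varepsilon}$. ∎

**Lemma 2.2.** $\mathbb E\sum_{t\le T}b_t\le m/p$. If $p=1$ and $0<\beta<1$, then $\sum_{t\le T}b_t\le2m+2\ln(1/\beta)$ with probability at least $1-\beta$.

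*Proof.* Let $I_t$ indicate that round $t$ has a probe that lands in some $C_i$ with $i\ge1$ and $s_i\notin W_t$. By symmetry of visibility, such a probe sees $s_i$, so $s_i\in W_{t+1}$. Hence $\sum_tI_t\le m$. Given the history through the greedy step of round $t$, the mean of $I_t$ is $pb_t$. This proves the first claim.

For $p=1$, the conditional mean of $2^{-I_t}$ is $1-b_t/2\le e^{-b_t/2}$. The products $\prod_{u\le t}2^{-I_u}e^{b_u/2}$, stopped at $T$, therefore form a supermartingale. Thus $\mathbb E\exp(\frac12\sum_{t\le T}b_t)\le2^m$, and Markov's inequality gives the second claim. ∎

**Lemma 2.3.** $\displaystyle\sum_{t\le T}c_t\le1+\frac{m\theta}{\alpha\rho}$.

*Proof.* Since $R_t$ is nonincreasing, (2) gives $g_t\ge\alpha\rho R_T/m>\alpha\rho(\varepsilon\delta+o_T)/m$ for all $t\le T$. Therefore
$$\sum_{t<T}c_t\le\sum_{t<T}\frac{o_{t+1}-o_t}{g_t}\le\frac m{\alpha\rho}\cdot\frac{o_T}{\varepsilon\delta+o_T}\le\frac{m\theta}{\alpha\rho},$$
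where the last step uses $o_T\le\eta$. Also $c_T\le1$. ∎

**Theorem 2.4.** *Let*
$$L=\frac1\alpha\Big(1+\ln\frac1{\rho\varepsilon}+\frac\theta\rho\Big).$$
*In every dimension, the greedy algorithm with probes satisfies*
$$\mathbb E\,n_\varepsilon\le3+(k-1)(1+p)\Big(L+\frac1p\Big).$$
*The right side is $3+2(k-1)(L+1)$ for $p=1$, and $3+(k-1)(1+\sqrt L)^2$ for $p=L^{-1/2}$. For $p=1$, with probability at least $1-\beta$,*
$$n_\varepsilon\le3+2(k-1)(L+2)+4\ln(1/\beta).$$

*Proof.* Lemmas 2.1 and 2.3 give $T\le1+mL+\sum_{t\le T}b_t$. Whether a round has a probe is independent of the past, so $\mathbb E\,n_\varepsilon\le1+(1+p)\mathbb E\,T$. Also $n_\varepsilon\le1+2T$. Now apply Lemma 2.2. ∎

Since $\theta<1$, the product $\rho^{-1}\ln(1/\varepsilon)$ in (1) is always replaced by a sum. When $O_k^*$ covers $F$ and $\alpha=p=1$, we get, with probability at least $1-\beta$,
$$f(O_k^*)-f(O_n)\le\frac{e^3}{\rho}\exp\Big(-\frac{n-3-4\ln(1/\beta)}{2(k-1)}\Big)\,\delta.$$
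Here $\rho$ has moved from the exponent to the prefactor. For example, take $k=11$, $\rho=10^{-4}$, $\varepsilon=10^{-3}$, $\theta=0$ and $\alpha=1$. Bound (1) allows about $690{,}000$ points, while Theorem 2.4 with $p=L^{-1/2}$ gives at most $267$ in expectation.

#### Slanted door example

A better analysis of the plain greedy algorithm could not give Theorem 2.4. In the following environment four points see everything, yet plain greedy has $n_{1/2}\ge1/(4\rho)$.

Fix $N\ge2$ and let $h>0$ be small. Constants in $O(\cdot)$ may depend on $N$. The free space consists of:

- a hall $(-11,3N+3)\times(h,2)$, containing $x_1=(0,2h)$ and $s=(-10,1)$;
- for $1\le j\le N$, a spike $S_j$, the open trapezoid with top $(3j,3j+2)\times\{0\}$ and bottom $(0,h)\times\{-1\}$;
- for each $j$, a door, the part at heights $[0,h]$ of the cone from $s$ over $(3j,\,3j+(6j+\frac{39}4)h)\times\{0\}$.

Each spike has area $1+O(h)$, and spikes overlap only below height $-1+h$. An admissible cover is given by $x_1$, then $s$, then a spike point seen from $s$, then a point common to all spikes.

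Define the *drift* of a ray as its horizontal displacement per unit of descent. Rays from $(3j,0)$ with drift above $-3j+u$, where $u>0$, sweep area $2/(u+2)+O(h)$ in $S_j$. They descend at most $2/(u+2)+O(h)$.

Every ray through door $j$ has drift $O(1)$ and at least $-3j+\frac14-O(h)$. From a hall point close enough to the door's upper right corner, all drifts from $-3j+\frac14$ to $3j+10$ pass, up to $O(h)$. That point sees area at least $\frac89-\frac19-O(h)$ of $S_j$.

We first check that $\rho\ge1/(2N)$. Let $A\ni x_1$. If $V(A)$ misses some spike, a hall point gains at least $\frac79-O(h)$, out of at most $N+O(h)$ unseen area. Otherwise $s$ and one seen point in each spike together see all the unseen area, so one of them gains a fraction $1/(N+1)$ of it.

Now run the greedy algorithm without probes, with any $\alpha\ge0.9$. We claim that during the first $N$ steps nothing below height $-0.9$ is seen, and each spike is in one of two states. It is *visited* if at most $\frac13$ unit of its area is unseen. It is *fresh* if it is entirely unseen and its door has been seen only to depth $O(h^2)$. Initially all spikes are fresh.

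While a fresh spike remains, the chosen point gains at least $0.7-O(h)$. Seen points in visited spikes or their doors gain at most $\frac13+O(h)$, so they are not chosen. The other seen points have height $H\ge h-O(h^2)$ and gain $O(h+h/H)$. The chosen point therefore has height $O(h)$ and lies within $O(h)$ of a door through which it sees.

This point sees the other doors only to depth $O(h^2)$. By the drift bound, it sees nothing below height $-\frac89-O(h)$. So exactly one fresh spike becomes visited, and the claim persists. Since $\delta=N+O(h)$, we conclude that $n_{1/2}\ge N/2\ge1/(4\rho)$. With probes, $O(\ln N)$ points suffice in expectation.

## 3 Inverting the gain function

The greedy algorithm uses only the location of the maximum of $g$. In a polygon, the exact gain function contains enough information to remove $\rho$ altogether.

**Definition 3.1** (Polygonal environment). A free space $F\subset\mathbb R^2$ is *polygonal* if $\partial F$ is a finite union of disjoint simple closed polygons.

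No general position is assumed. The obstacle $\mathbb R^2\setminus F$ is the closure of its interior, so $F=\operatorname{int}\overline F$. We use two elementary facts.

*Fans.* From $s\in F$, draw rays through all vertices of $F$, and add rays so that consecutive angles are below $\pi/2$. Between consecutive rays, the first edge hit is constant. This gives open triangles in $V_s$ with apex $s$, whose closures have union $\overline{V_s}$. We call them the *fan* at $s$. A point in the relative interior of an edge of $F$ likewise has a fan in its free half-plane. It follows that each $\partial\Omega_n$ is a finite union of segments and points.

*Continuity.* Consider a finite plane graph with straight edges. If a ray moves continuously, with its origin off the graph and without meeting a vertex, the sequence of edges it crosses does not change.

### 3.1 Recovering the visibility sets

Write $W=\Omega_n$. This set is open, and it is connected by admissibility.

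**Lemma 3.1.** *Let $F$ and $F'$ be polygonal. Suppose an admissible sequence $x_1,\dots,x_n$ has the same visibility sets in both, and the gain functions $g(\cdot\,;W)$ and $g'(\cdot\,;W)$ coincide on $W$. Then $V_x=V'_x$ for all $x\in W$.*

*Proof.* Let $Z=\{x\in W:V_x=V'_x\}$. It contains $x_1$, so it suffices to show that $Z$ is closed and open in $W$.

Suppose $x\notin Z$, say $V_x\not\subset V'_x$. Then the open set $V_x$ meets the obstacle of $F'$, so it contains an interior point of that obstacle. This point lies in $V_y\setminus V'_y$ for all $y$ near $x$. Hence $Z$ is closed. We also see that unequal visibility sets differ on an open set.

For openness, take a point of $Z$ as the origin. Let $\Gamma$ be the plane graph formed by $\partial F$, $\partial F'$ and $\partial W$. Subdivide it so that each open edge is contained in or disjoint from each of these boundaries. Call a ray from $0$ *critical* if it meets a vertex, and subdivide edges where critical rays cross them.

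Say that a ray *agrees* if it first leaves $F$ and $F'$ at the same point. All rays from $0$ agree. Let $B\subset W$ be a sufficiently small disc about $0$.

*Step 1: locating the rays that disagree.* Choose disjoint small arcs around the critical directions. For $x\in B$, the direction from $x$ to any vertex lies inside the corresponding arc. By continuity, rays from $x$ with directions outside the arcs agree.

Fix a critical ray and take it as the positive horizontal axis. Let its vertices be at $0<a_1<\dots<a_q$. Each edge touching it lies on it, *rises* from it, or *hangs* from it.

Let $x=(X,Y)\in B$ with $Y<0$. Define *bundle $j$* as the rays from $x$ that cross the axis strictly between $a_j$ and $a_{j+1}$. Any other ray in this arc that avoids the vertices can be rotated out of the arc without meeting one, so it agrees. Since $B$ is small, a ray of bundle $j$ crosses, in order:

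- the edges hanging from $a_1,\dots,a_j$;
- the axis;
- the edges rising from $a_{j+1},\dots,a_q$.

It crosses no other edge. Whether it agrees therefore depends only on $j$.

Rays from $0$ just above the axis agree, so the first rising edge of $\partial F$ is also the first rising edge of $\partial F'$. Let it start at $\ell_+$. Define $\ell_-$ in the same way for hanging edges. The axis is free in both environments from $0$ up to $\min(\ell_+,\ell_-)$, because its first obstacle point must have a rising or hanging boundary edge.

If $a_j\ge\ell_-$, the common hanging edge stops bundle $j$. If $a_j<\min(\ell_+,\ell_-)$, the common rising edge stops it. Thus a bundle can disagree only if
$$\ell_+\le a_j<\ell_-.\tag{3}$$
In that case, both environments stop it on or above the axis. For $Y>0$, the corresponding condition is $\ell_-\le a_j<\ell_+$. So each critical ray produces disagreement for $x$ on at most one side of its line.

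*Step 2: the contribution to $g-g'$.* Keep $Y<0$, and let $\sigma_a=Y/(X-a)$ be the slope from $x$ to $(a,0)$. Let $e$ be a rising edge on the line $\{(b+ct,t):t\in\mathbb R\}$, with $b\ge a$. The triangle bounded by $e$, the axis and the ray from $x$ through $(a,0)$ has area $\Phi_{a,e}(\sigma_a)$, where
$$\Phi_{a,e}(\sigma)=\frac{(b-a)^2\sigma}{2(1-c\sigma)}.$$
Between the axis and $e$, bundle $j$ sweeps area $\Phi_{a_j,e}(\sigma_{a_j})-\Phi_{a_{j+1},e}(\sigma_{a_{j+1}})$. Set $\Phi_{a,e}=0$ when $e$ lies on the axis.

Suppose bundle $j$ disagrees. Between its two stopping edges, it passes through a fixed list of gaps between consecutive edges $e,e'$. Keep the gaps that lie outside $W$. The first gap is kept, since it lies in the obstacle of one environment and $W\subset F\cap F'$. Up to sign, the bundle contributes to $g-g'$ the positive area
$$P_j(\sigma_{a_j})-Q_j(\sigma_{a_{j+1}}).$$
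Here $P_j$ sums $\Phi_{a_j,e'}-\Phi_{a_j,e}$ over the kept gaps, and $Q_j$ is the same sum with $a_{j+1}$ in place of $a_j$. The triangles are nested, so $Q_j(\sigma_{a_{j+1}})\ge0$. Hence $P_j\not\equiv0$.

Summing over bundles, the critical ray contributes $\sum_j\phi^-_{a_j}(\sigma_{a_j})$ for $Y<0$. Each $\phi^-_a$ is a rational function vanishing at $0$. If $j$ is the first bundle that disagrees, then
$$\phi^-_{a_j}=\pm P_j\not\equiv0.\tag{4}$$
The same holds for $Y>0$, with functions $\phi^+_a$. It also holds for the negative axis, if that is critical, with values $a<0$. By Step 1, for each $a$ at least one of $\phi_a^+,\phi_a^-$ vanishes identically.

*Step 3: the contributions cannot cancel.* Take $(X_0,0)\in B$ with $X_0\ne0$. The critical rays on other lines contribute a function $E$ that is analytic near this point. Since $g=g'$, each of the two analytic functions $E+\sum_a\phi_a^\pm(\sigma_a)$ vanishes on one side of the axis. Both therefore vanish near $(X_0,0)$. Subtracting gives
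$$\sum_a(\phi_a^+-\phi_a^-)\Big(\frac{Y}{X-a}\Big)=0.$$
Suppose the functions $\phi_a^+-\phi_a^-$ are not all zero, and let $\nu\ge1$ be their least order of vanishing at $0$. The coefficient of $Y^\nu$ gives $\sum_a\gamma_a(X-a)^{-\nu}=0$ on an interval, with some $\gamma_a\ne0$. This is impossible because the poles $a$ are distinct.

So $\phi_a^+=\phi_a^-$ for all $a$, and hence both are zero. By (4), all bundles agree. The argument applies to every critical line. For $x\in B$ off those lines, all but finitely many rays from $x$ agree, so $x\in Z$. Since $Z$ is closed, $B\subset Z$. ∎

### 3.2 A bound for the polygonal environment

By Lemma 3.1, the agent's data determine $V_x$ for all $x\in W$, and thus the open set $W^+=V(W)$. We use this to find measurements that are certain to reveal a new optimal point.

**Definition 3.2** (Blind half-disc). A point is *blind* if it lies in no $\overline{V_s}$ with $s\in W$. A *blind half-disc* is an open half-disc $H\subset W^+$ whose open diameter consists of blind points.

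**Lemma 3.2.** *If there is no blind half-disc, then $F=\operatorname{int}\overline{W^+}$.*

*Proof.* We first show that every point of $F\setminus W^+$ is blind. Suppose $z\in F\cap\overline{V_s}$ with $s\in W$. Then $z\in\overline\Delta$ for a triangle $\Delta$ of the fan at $s$. Since $W$ is open, there is a point $s'\in\Delta\cap W$. As $[s',z)\subset\Delta$ and $z\in F$, we get $z\in V_{s'}\subset W^+$.

Now draw all lines through pairs of vertices of the graph $\partial F\cup\partial W$. A point $v\in F$ off these lines belongs to $W^+$ exactly when some ray from $v$ that avoids the vertices meets $W$ before leaving $F$. As $v$ moves in an open cell of the line arrangement, no two vertices become aligned with it. Such a ray can therefore be carried along. By continuity, each cell in $F$ is contained in $W^+$ or disjoint from it.

Suppose both kinds of cell occur. Since $F$ minus finitely many points is connected, two cells of different kinds share a side inside $F$. Take a small disc in $F$, centered on that side, with one half in each cell. Its diameter misses the open set $W^+$, so one half is a blind half-disc.

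Hence, if there is no blind half-disc, every cell in $F$ lies in $W^+$, and $\overline{W^+}=\overline F$. ∎

The diameter of a blind half-disc may be a wall, where the agent cannot stand. Two nearby points then serve in its place.

**Lemma 3.3.** *Let $z$ lie in the relative interior of an edge of $F$, and let $S(z)=\{s\in F:z\in\overline{V_s}\}$. There are $u,u'\in F$, arbitrarily close to $z$, with $S(z)\subset V_u\cup V_{u'}$.*

*Proof.* Take $z=0$, and choose coordinates and $r>0$ so that $F\cap B(0,r)$ is the open upper half-disc. Let $\Delta_1,\dots,\Delta_q$ be the fan at $z$, with bounding angles $0=\omega_0<\dots<\omega_q=\pi$.

Let $s\in S(z)$. Then $z\in\overline\Delta$ for a triangle $\Delta$ of the fan at $s$. Every $s'\in\Delta$ has $[s',z)\subset F$. So $s'$ lies in some $\Delta_j$, unless it is on one of the finitely many bounding rays. Taking closures gives $s\in\overline{\Delta_j}$ for some $j$.

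Choose $u\in\Delta_1$ and $u'\in\Delta_q$ close to $0$. By convexity, they see $\overline{\Delta_1}\cap F$ and $\overline{\Delta_q}\cap F$, respectively.

Now let $1<j<q$, and suppose the angle of $s$ lies in $[\frac12(\omega_{j-1}+\omega_j),\omega_j]$. Consider $v\in[u,s)$. If $|v|<r$, then $v$ is in the free half-disc. Otherwise its angle is strictly below that of $s$, by at most $\arcsin(|u|/r)$. For small $u$, this angle lies in $(\omega_{j-1},\omega_j)$. Also, $u$ lies strictly on the near side of the line bounding $\Delta_j$ opposite $z$, and hence so does $v$. Thus $v\in\Delta_j$, and $u$ sees $s$.

The required smallness of $u$ does not depend on $s$. By symmetry, $u'$ sees the other half of $\overline{\Delta_j}\cap F$. ∎

The strategy repeats the following round while there is a blind half-disc $H$ for the current seen set $W$.

1. Choose $y\in H$ and $x\in W$ with $y\in V_x$. Measure at $x$, then at $y$. Now $H\subset V_y$.
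2. If $y$ sees a point $z$ of the open diameter of $H$, measure at $z$.
3. Otherwise, let $z$ be the center of the diameter. Measure at points $u,u'\in H$ with $S(z)\subset V_u\cup V_{u'}$.

When no blind half-disc remains, $F$ is known by Lemma 3.2. The agent then measures along a shortest admissible sequence from $x_1$ that covers $F$.

**Theorem 3.4.** *Let $F$ be polygonal, with any number of holes. Suppose an admissible sequence of $k\ge2$ points starting at $x_1$ covers $F$. Using only its measurements and exact gains, and without knowing $k$, the deterministic strategy above reaches $\Omega_n=F$ with*
$$n\le5k-8.$$

*Proof.* We first check that the agent can carry out each round. By Lemma 3.1, its data determine the blind half-discs and the valid choices in step 1.

In step 3, the open diameter contains no point of $F$, since $y$ would see any such point. The diameter is therefore part of a straight edge of $F$, and $F$ coincides with $H$ near $z$. Lemma 3.3 shows that $u,u'$ exist. The agent can identify them: $H$ is now seen, so Lemma 3.1 determines $V_v$ for all $v\in H$, and
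$$S(z)=\bigcap_{r>0}V\big(H\cap B(z,r)\big).$$

Let $O^*$ be the given covering sequence, and let $W$ be the seen set at the start of a round. In step 2, some $s\in O^*$ sees $z$, so the measurement at $z$ sees $s$. In step 3, we have $z\in\overline F=\bigcup_{s\in O^*}\overline{V_s}$. So some $s\in O^*$ lies in $S(z)$ and is seen from $u$ or $u'$. In both cases $s\notin W$, because $z$ is blind.

Each round thus reveals a new point of $O^*$ using at most four measurements. The first two points of $O^*$ already lie in $V_{x_1}$, so there are at most $k-2$ rounds. The final sequence adds at most $k-1$ points. In total, $n\le1+4(k-2)+(k-1)=5k-8$. ∎

In the slanted door example, this strategy uses at most $12$ points for every $N$.

## 4 Lower bounds

We now show that each term of Theorem 2.4 is needed when gains are approximate. One construction uses nested features, in the spirit of [3]. Another is a geometric form of the decoy paths in [1].

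All environments here are simple polygons. They consist of a rectangular hall with $1<X<2$, and *branches* attached to its left wall at vertical spacing $10$. The start $x_1$ is in the hall, at vertical distance $10$ from the nearest entrance. A point in a branch sees only that branch and the hall.

**Lemma 4.1.** *Suppose each branch is either entirely visible from one hall point, or has area at most $2$ and is a union $K_0\cup\dots\cup K_r$ in which:*

- *$K_0$ is visible from one hall point;*
- *$K_1,\dots,K_r$ are convex;*
- *$|K_{i-1}\cap K_i|\ge a$ for all $i$.*

*Then each branch can be covered by $O(r+1)$ admissible points after $x_1$, and $\rho\ge\min\{a/2,\,1/(r+1)\}$. If all branches are of the first kind, then $\rho=1$.*

*Proof.* To cover a branch, use its hall point and then one point in each successive intersection.

Let $A\ni x_1$, so that the hall is seen. A point outside $V(A)$ gains at most the unseen area $U$ of its branch. In a branch of the first kind, a hall point gains at least $U$.

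For the second kind, suppose some $K_i$ with $i\ge1$ is entirely unseen, and take the first such $i$. Then a seen point sees all of $K_{i-1}$ and gains at least $a\ge aU/2$. Otherwise every $K_i$ is visible from a seen point, and one of these points gains at least $U/(r+1)$. ∎

#### Tails and funnels

A *tail of width $w$* is a fixed staircase of rectangles, scaled by $w$ and heading left and up. Consecutive rectangles overlap in $w\times w$ squares, and the first and last are horizontal. It has enough bends that no path of two segments leads from its entrance to its last rectangle. A tail may end in a *room*, a unit square extending to the left that overlaps the last rectangle in a $w\times w$ square.

A *funnel with $M$ levels* is defined by bits $\xi_1,\dots,\xi_M\in\{0,1\}$. Measure $Y$ from the center of its entrance. For $0\le j\le M$, set
$$\lambda_j=\sum_{i=1}^j\xi_i16^{-i},\qquad G_j=\{(2^{-j},Y):|2^jY-\lambda_j|<2\cdot16^{-j-1}\}.$$
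The funnel consists of the trapezoids between consecutive *gates* $G_j$, joined along those gates.

**Lemma 4.2.** *A funnel is visible from one hall point. If a point with $X\ge2^{-j}$ sees past $G_{j+1}$, its position determines $\xi_1,\dots,\xi_j$. No point sees past $G_1$ in two different funnels.*

*Proof.* We have $0\le\lambda_M-\lambda_j\le\frac{16}{15}16^{-j-1}$. On each side of the line $Y=\lambda_MX$, the gate $G_j$ therefore extends between $0.9$ and $3.1$ times $2^{-j}16^{-j-1}$. So both walls approach this line as $X$ decreases, and a hall point on the line sees the whole funnel.

Along a nonvertical line, $Y/X$ is an affine function of $1/X$. If the line passes through $G_j$ and $G_{j+1}$, this function is within $2\cdot16^{-j-1}$ of $\lambda_j$ at $1/X=2^j$ and at $1/X=2^{j+1}$. Extrapolating to $0<1/X\le2^j$ gives
$$|Y/X-\lambda_j|<6\cdot16^{-j-1}<\tfrac12\,16^{-j}.$$
Since $\lambda_j\in16^{-j}\mathbb Z$, the position determines $\lambda_j$ and hence the bits. For $j=0$, the inequality gives $|Y|<1$ in the hall, which proves the last claim. ∎

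The *depth* $J$ of a funnel branch is the least $j\in\{1,\dots,M-1\}$ such that no point of the branch with $X<2^{-j}$ has been seen. If there is no such $j$, set $J=M$.

**Lemma 4.3.** *Fix $\alpha\in(0,1)$. Take $m$ funnels with $M\ge2$ levels and independent uniform bits. Each may be continued by a tail contained in $X>0$, ending in a room. There are $\alpha$-accurate estimates under which every strategy needs $\Omega_\alpha(mM)$ measurements in expectation to bring half of the branches to depth $M$.*

*Proof.* Choose $q\ge1$ with $(1+2^{1-q})^{-2}\ge\alpha$. Cut each branch with $J+q<M$ at the gate $G_{J+q}$, and let $\tilde g$ be the gain in the cut polygon. Clearly $\tilde g\le g$.

Consider a ray from a seen point that passes a cut. Just before the cut, it crosses unseen space of horizontal length at least $2^{-J-1}$. After the cut, it continues for horizontal length at most $2^{-J-q}$. In polar coordinates, its contribution $\int t\,dt$ to $g$ is thus at most $(1+2^{1-q})^2$ times its contribution to $\tilde g$. Hence $\tilde g\ge\alpha g$.

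Reveal to the strategy the first $\min(J+q,M)$ bits of each branch. These bits determine the depths and all measurements and estimates so far. The unrevealed bits therefore remain independent and uniform.

By Lemma 4.2, a measurement raises at most one depth. To raise it by $q+2+u$ or more, the chosen position must correctly specify $u$ unrevealed bits. This has probability at most $2^{-u}$. The sum of the depths thus grows by at most $q+3$ per measurement in conditional expectation.

That sum starts at $m$ and must grow by at least $m(M-1)/2$. By optional stopping, the expected number of measurements is at least $m(M-1)/(2q+6)$. ∎

**Theorem 4.4.** *Fix $\alpha\in(0,1)$. There are constants $c,\varepsilon_0,k_0>0$ with the following property. Let $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$, $\rho_0\in(0,1]$ and $\theta_0\in[0,1]$. For every randomized strategy, there is a simple polygon with $\rho\ge\rho_0$ and $\theta\le\theta_0$, together with $\alpha$-accurate estimates, for which*
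$$\mathbb E\,n_\varepsilon\ge c\,k\Big(\ln\frac1{\rho_0\varepsilon}+\frac{\theta_0}{\rho_0}\Big).$$

*Proof.* It suffices to force each of $k\ln(1/\varepsilon)$, $k\ln(1/\rho_0)$ and $k\theta_0/\rho_0$ separately, up to constants. We use random environments, and averaging then gives a fixed one. For the second term we may assume $\rho_0$ is small, and for the third that $\theta_0/\rho_0$ is large. Otherwise the first term dominates, up to a constant.

Put $m=\lfloor k/k_0\rfloor$. By Lemma 4.1, if $k_0$ is large, $k$ admissible points cover the hall and any $m+1$ of the branches used below. Take $\varepsilon_0\le1/16$ sufficiently small.

*First term.* Use $m$ funnels with $M=\lfloor\log_{64}(1/(8\varepsilon))\rfloor$ and no tails. Then $\rho=1$, $\theta=0$ and $\delta\le m$. A branch of depth less than $M$ has its last trapezoid unseen. This trapezoid has area at least $64^{-M}/4\ge2\varepsilon$. So half of the branches must reach depth $M$, and Lemma 4.3 applies.

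*Second term.* Continue each of $m$ funnels by a tail and a room. The tail has width $w=c_1\,32^{-M}$, where $c_1$ is a small constant. Its first rectangle overlaps the funnel in a $w\times w$ square at the center of $G_M$.

Take the largest $M$ with $w^2\ge2\rho_0$, so that $M=\Theta(\ln(1/\rho_0))$. Lemma 4.1 gives $\rho\ge\rho_0$ and $\theta=0$, and we have $\delta\le2m$. At least half of the rooms must be partly seen, and Lemma 4.3 applies again.

*Third term.* Here the gains can be exact. Attach $N=\lfloor c_2m\theta_0/\rho_0\rfloor\ge m$ tails of width $w=\sqrt{2\rho_0}$ directly to the hall. Choose the constant $c_2$ so that their total area is at most $m\theta_0/100$. Give rooms to a uniformly random set of $m$ tails. Add one horizontal rectangular branch of height $1$, whose area unseen from $x_1$ is $m/(8\varepsilon)$.

Lemma 4.1 gives $\rho\ge\rho_0$. Covering the rectangle and the branches with rooms shows that
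$$\eta\le m\theta_0/100,\qquad m/8\le\varepsilon\delta\le m/4.$$
Hence $\theta\le\theta_0$. At time $n_\varepsilon$, the unseen area is at most $\eta+\varepsilon\delta<m/2$. So vantage points have been placed in at least half of the branches with rooms.

Until a vantage point is placed in a branch, neither measurements nor gains depend on whether that branch has a room. The strategy is therefore drawing without replacement from $N$ items, of which $m$ are marked. Finding $\lceil m/2\rceil$ marked items takes
$$\lceil m/2\rceil\,\frac{N+1}{m+1}\ge\frac N4$$
draws in expectation. ∎

## 5 Conclusion

For gain estimates of any fixed accuracy $\alpha<1$, with $k\ge k_0$ and $\varepsilon\le\varepsilon_0$, Theorems 2.4 and 4.4 determine the optimal worst-case expected number of vantage points:
$$\Theta\Big(k\ln\frac1{\rho\varepsilon}+\frac{k\theta}{\rho}\Big).$$
One random probe after each greedy step attains this bound, while the plain greedy algorithm does not.

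With exact gains, a planar polygonal environment can be explored completely within a factor $5$ of the optimum. This result counts measurements only, and we claim no bound on the running time of the strategy. Theorem 4.4 shows that exactness cannot be replaced by a fixed relative accuracy. We do not know the best constant, or whether exact gains give a constant ratio for curved obstacles or in three dimensions.
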